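# Faster Paired-Permutation Testing for Structured Test Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zmigrod, Vieira and Cotterell (2022) compute the exact $p$-value of a structured paired-permutation test in $O(GN(\log GN)(\log N))$ arithmetic operations, for $N$ entries with scores of range $G$. Power-series methods lower this to $O(GN\log GN)$. We give an exact algorithm that takes $O(GN\log G)$ operations for every structured statistic. For one- and two-tailed tests, a second exact algorithm takes $O(N+G^{7/2}N^{1/2}\log^2 GN)$ operations, which is an optimal $O(N)$ whenever $G\le N^{1/7}/\log N$. Finally, for all $G$, we compute $b$ significant bits of a one- or two-tailed $p$-value deterministically in $O(N)+\tilde O(Gb^2)$ word operations, however small the $p$-value is.

## 1 Introduction

Must we build the whole null distribution to obtain one $p$-value? For an additive integer-valued statistic, the null distribution of the paired-permutation test has $O(GN)$ atoms. Pagano and Tritchler (1983) recover such distributions by Fourier inversion, and Zmigrod et al. (2022) use a tree of convolutions. The task amounts to counting subset sums, so the logarithm-and-exponential method of Jin and Wu (2019) also applies (see also Kakimura and Terai, 2025). Its cost, $O(GN\log GN)$, is the best general bound we know of. For very small $G$, the recursion of Dhaene and Vandebroek (1995) does better, at $O(G^2N)$.

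We first improve the exact algorithm (§4). The generating function of the null distribution solves a first-order differential equation, and an explicit solution formula lets us restart it from any short run of coefficients. Taking short steps removes $N$ from the logarithms. Taking long steps skips most of the distribution and, for tail tests, gives the additive bound $O(N+G^7\log^4G)$.

We then count the cost of precision (§5). Exact counts have up to $N$ bits, so the convolution tree spends $\tilde O(GN^2)$ bit operations on them. Relative approximation of a tail is the #Knapsack problem, for which Jin et al. (2026) and Chen et al. (2026) give randomized algorithms that are nearly linear in $N$ but exponential in the number $b$ of correct bits. The closest result to ours is the deterministic algorithm in Appendix A.2 of Chen et al. As summarized in their §1.3, it gives $O(N)+G\,(b+\log GN)^{O(1)}$ in our setting. Near-linearity in $N+G$ is therefore theirs. The summary leaves the exponent unspecified, and we have not extracted one from their proof. We prove that exponent 2 in $b$ suffices.

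| Output | Statistic | Earlier work | This paper |
|---|---|---|---|
| exact | any structured | $O(GN\min\{G,\log GN\})$ | $O(GN\log G)$ |
| exact | one- or two-tailed | as above; see also §4.2 | $O(N+G^{7/2}N^{1/2}\log^2GN)$ |
| relative error $2^{-b}$ | one- or two-tailed | $O(N)+G(b+\log GN)^{O(1)}$ | $O(N)+\tilde O(Gb^2)$ |

*Table 1: The first two rows count arithmetic operations, and the last counts word operations.*

## 2 Paired-Permutation Testing

**Preliminaries.** Two systems produce outputs $\mathbf u=(u_1,\dots,u_N)$ and $\mathbf v=(v_1,\dots,v_N)$ on a shared dataset. A test statistic summarizes the pair, and $\bar\xi$ denotes its observed value.

**The null distribution and the $p$-value.** Under the null distribution, an independent fair coin decides for each $n$ whether $u_n$ and $v_n$ trade places. The $p$-value is the probability that the statistic is then at least $\bar\xi$.

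**The cost models.** In §4 we use the model of Zmigrod et al. (2022). Field operations have unit cost, and the roots of unity needed by the fast Fourier transform (FFT) are available. In §5 we use a RAM with $O(\log GNb)$-bit words and pay for longer numbers. In both models, scoring an entry or testing one value of the statistic against $\bar\xi$ has unit cost. The notation $\tilde O$ hides powers of $\log GNb$.

## 3 Structured Test Statistics

Following Zmigrod et al. (2022), we call a statistic **structured** if it has the form $h\big(\sum_n g(u_n,v_n)\big)$, where $h$ is arbitrary and $g$ takes integer values in an interval of length $O(G)$. A **tail test** has $h(x)=x$ or $h(x)=|x|$.

Put
$$a_n=|g(u_n,v_n)-g(v_n,u_n)|,\qquad s_*=\sum_n\min\{g(u_n,v_n),\,g(v_n,u_n)\}.$$
Once $s_*$ and $\bar\xi$ are known, we discard the entries with $a_n=0$. If none remain, then $p=1$. So we assume that every $a_n\ge1$, and we take $G=\max\{2,a_1,\dots,a_N\}$. Let $A=\sum_na_n\le GN$, and let $c_a$ be the number of entries of weight $a$. These quantities take $O(N+G)$ time to compute. Define
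$$C(t)=\#\Big\{I\subseteq\{1,\dots,N\}:\sum_{n\in I}a_n\le t\Big\}.$$

**Theorem 1.** *For every structured statistic,*
$$p=2^{-N}\sum_{k=0}^{A}\big(C(k)-C(k-1)\big)\,\mathbb 1[h(s_*+k)\ge\bar\xi\,].\tag{1}$$
*For a tail test, $2^Np$ is a sum of at most two values of $C$.*

*Proof.* Under the null distribution, the total score is $s_*+X$, where $X=\sum_na_nY_n$ and the $Y_n$ are independent fair bits. This gives (1). Since $X$ and $A-X$ have the same law, $h(x)=x$ gives $2^Np=C(A+s_*-\bar\xi)$. For $h(x)=|x|$ and $\bar\xi>0$, we add $C(-\bar\xi-s_*)$. For $h(x)=|x|$ and $\bar\xi=0$, we have $2^Np=C(A)$. ∎

**Example.** To compare two taggers, let $g$ be the difference between their numbers of correct tags in a sentence. Then $G$ is at most twice the length of the longest sentence, however many sentences there are.

## 4 A Faster Exact Paired-Permutation Test

We use standard bounds for series and polynomials of length $n$ (Brent and Kung, 1978; von zur Gathen and Gerhard, 2013). Products, inverses and exponentials cost $O(n\log n)$. Adding $n$ fractions with linear denominators, or evaluating at $n$ points, costs $O(n\log^2n)$.

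Define
$$F(x)=\sum_{t\ge0}C(t)x^t=\frac1{1-x}\prod_a(1+x^a)^{c_a},\qquad Q(x)=(1-x)\prod_{a:\,c_a>0}(1+x^a).$$
The degree $D$ of $Q$ satisfies $G\le D\le\min\{G^2,A+1\}$. Let $U=1/(QF)$ and
$$R=Q\,\frac{xF'}{F}=Q\cdot\Big(\frac x{1-x}+\sum_a\frac{a\,c_a\,x^a}{1+x^a}\Big).$$
Then $R$ is a polynomial of degree at most $D$.

For any $B>D$, we can compute $F,Q,U,R$ modulo $x^B$ in $O(B\log B)$ operations, as in Jin and Wu (2019). Indeed, $\log(1+x^a)$ has at most $B/a$ terms below degree $B$. So we can write down $\log F$ and $\log Q$ in that time and exponentiate.

Both of our exact algorithms use the following form of variation of constants. For $k\ge1$, let $\mathcal I_k$ be the operator that divides the coefficient of $x^n$ by $k+n$.

**Lemma 1.** *Let $k\ge D$. From $Q$, $R$ and $C(k-D),\dots,C(k-1)$, we can compute in $O(D\log D)$ operations a polynomial $T_k$ of degree less than $D$ such that*
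$$\sum_{n\ge0}C(k+n)x^n=F\cdot\mathcal I_k(T_kU).\tag{2}$$

*Proof.* Let $\mathcal Ly=Qxy'-Ry=QF\cdot x(y/F)'$. Then $\mathcal LF=0$, and $\mathcal Lx^m$ has terms only in degrees $m,\dots,m+D$. Write $F=F_{<k}+x^kV$ with $\deg F_{<k}<k$. Then
$$\mathcal L(x^kV)=-\mathcal LF_{<k}.$$
The left side is divisible by $x^k$, and the right side is a polynomial of degree less than $k+D$. So both equal $x^kT_k$ with $\deg T_k<D$.

Only the last $D$ coefficients of $F_{<k}$ contribute to degrees $k$ and above. Two polynomial products of length $O(D)$ therefore give $T_k$.

Dividing by $QF$ gives $x(x^kV/F)'=x^kT_kU$. Comparing coefficients, we get $V/F=\mathcal I_k(T_kU)$. ∎

### 4.1 Counting by Blocks

Read modulo $x^D$, identity (2) turns $D$ consecutive counts into the next $D$.

```
Algorithm 1: count_blocks
1  compute F, Q, U, R modulo x^(D+1); emit C(0), ..., C(D-1)
2  for k = D, 2D, ... while k <= A:
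3      compute T_k from the previous block
4      emit the coefficients of F * I_k(T_k * U) modulo x^D
```

**Theorem 2.** *For every structured statistic, the exact $p$-value can be computed in $O(GN\log G)$ operations and $O(G\min\{G,N\})$ working space.*

*Proof.* By Lemma 1, `count_blocks` emits $C(0),\dots,C(A)$ in order, so we can accumulate (1) as it runs. The setup and each of the at most $A/D$ iterations cost $O(D\log D)$. As $D\le\min\{G^2,A+1\}$, the total is $O(A\log G)$. We store only a constant number of arrays of length $O(D)$. ∎

### 4.2 Counting by Jumps

A tail test needs only two counts, so we skip the others in the baby-step giant-step manner of Chudnovsky and Chudnovsky (1988). The equation $\mathcal LF=0$ is a recurrence of order $D$. The general algorithm of Bostan et al. (2007) would apply to it, but its cost bound for the $t$-th term is of order at least $D^2\sqrt t$. We obtain $D^{3/2}\sqrt t$, up to logarithms, because the $D^2$ entries of our jump matrix are shifts of fewer than $2D$ rational functions.

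Write $U=\sum_lU_lx^l$ and $T_k=\sum_jT_{k,j}x^j$, and define
$$E_m(y)=\sum_{l=0}^{m}\frac{C(m-l)\,U_l}{y+l}.$$
For $n\ge D$, the coefficient of $x^n$ in (2) is
$$C(k+n)=\sum_{j=0}^{D-1}T_{k,j}\,E_{n-j}(k+j).\tag{3}$$
The functions $E_m$ do not depend on $k$, so we can evaluate them for all jumps at once.

```
Algorithm 2: count_jumps(t)
1  if t < 4D: return C(t), read from F modulo x^(4D)
2  B <- ceil(sqrt(D t));  k* <- B floor(t / B)
3  compute F, Q, U, R modulo x^B, and then T_B
4  for each m with B - 2D < m < B:
5      evaluate E_m(k + j) for k = B, 2B, ..., k* - B and 0 <= j < D
6  for k = B, 2B, ..., k* - B:
7      compute C(k + n) for B - D <= n < B by (3), and then T_(k+B)
8  return the coefficient of x^(t - k*) in F * I_k*(T_k* * U)
```

**Theorem 3.** *Given the $c_a$ and $0\le t\le A$, `count_jumps` returns $C(t)$ in $O(D^{3/2}A^{1/2}\log^2GN)$ operations.*

*Proof.* Line 1 costs $O(D\log D)$, which is within the bound. So suppose $t\ge4D$. Then $2D\le B\le t$.

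In line 7 we have $n\ge D$ and $B-2D<n-j<B$, so line 5 supplies every value that (3) needs. By induction, each $T_k$ is correct, and line 8 is correct by (2). Lines 5 and 8 use only coefficients of $F$ and $U$ below degree $B$.

Line 5 has at most $Dt/B\le B$ evaluation points. They are positive integers, so none is a pole. Writing $E_m$ as one fraction and evaluating its numerator and denominator costs $O(B\log^2B)$. Lines 4–5 therefore cost $O(DB\log^2B)$.

Lines 6–7 cost $O(D^2t/B)=O(DB)$, and lines 3 and 8 cost $O(B\log B)$. The claim follows from $B=O(\sqrt{DA})$ and $B\le GN$. ∎

**Corollary 1.** *The exact $p$-value of a tail test can be computed in*
$$O\big(N+\min\{GN\log G,\ G^{7/2}N^{1/2}\log^2GN\}\big)$$
*operations. This is always $O(N+G^7\log^4G)$, and it is $O(N)$ when $G\le N^{1/7}/\log N$.*

*Proof.* Combine Theorems 1–3 with $D\le G^2$ and $A\le GN$. The second term of the minimum is $O(N)$ when $N\ge G^7\log^4G$, and it is $O(G^7\log^4G)$ otherwise. ∎

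## 5 A Paired-Permutation Test to $b$ Significant Bits

Jumps pay off only when $G$ is below about $N^{1/5}$, and they rely on unit-cost arithmetic. We now treat every $G$ and pay for every bit. The numerical routines we use, (F1)–(F4), are stated in App. A. Throughout, let
$$\beta=2b+6\lceil\log_2GN\rceil+15.$$

### 5.1 Rescaling by Tilting

Exponential tilting is a standard way to preserve small $p$-values in Fourier computations (Keich, 2005). For $\lambda\ge0$, let the $Y_n$ now be independent with means $q_n=1/(1+e^{\lambda a_n})$. Let $\mu$ and $\sigma^2$ be the mean and variance of $X=\sum_na_nY_n$, and let $Z(s)=\prod_n(1+e^{-a_ns})$. A subset of weight $k$ has probability $e^{-\lambda k}/Z(\lambda)$, so
$$C(t)=Z(\lambda)\,e^{\lambda t}\,r,\qquad r=\mathbb E\big[e^{-\lambda(t-X)}\,\mathbb 1[X\le t]\big].\tag{4}$$

Jin et al. (2026) show that a suitable tilt makes $r$ at least inverse polynomial. We use the Efron–Stein argument of Chen et al. (2026, Lemma 2.2), with a tilt chosen through the mean.

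**Lemma 2.** *For an integer $0\le t\le(A-1)/2$, we can find in $\tilde O(G)$ time a dyadic $\lambda\ge0$ of $O(\log GN)$ bits for which $|\mu-t-\frac12|\le\frac14$. This $\lambda$ gives $r\ge1/(8NA)$.*

*Proof.* The mean is $A/2\ge t+\frac12$ at $\lambda=0$, and it is at most $Ae^{-\lambda}\le\frac12$ at $\lambda=\lceil\log_22A\rceil$. Its derivative is $-\sigma^2\in[-GA,0]$. We bisect, estimating $\mu$ to within $\frac1{16}$ and stopping when the estimate is within $\frac18$ of $t+\frac12$. This takes $O(\log GN)$ steps, each costing $\tilde O(G)$ given the $c_a$.

Let $y=\mathbb P[X\le t]$. Since $(t+1)(1-y)\le\mu\le t+A(1-y)$, both $y$ and $1-y$ are at least $1/(4A)$. The Efron–Stein inequality for $\mathbb 1[X\le t]$ gives
$$\frac1{8A}\le y(1-y)\le\sum_nq_n\,\mathbb P[\,Y_n=0,\ t-a_n<X\le t\,].$$
On the $n$-th event, $q_n\le e^{-\lambda a_n}\le e^{-\lambda(t-X)}$. So each summand is at most $r$. ∎

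### 5.2 Finding Frequencies by Bisection

From here on, $\lambda$ is either $0$ or the value from Lemma 2. Choose a power of two $M$ with
$$8(\sigma\sqrt\beta+G\beta)\le M\le32(\sigma\sqrt\beta+G\beta).$$
Bernstein's inequality bounds $\mathbb P[|X-\mu|\ge x]$ by $2\exp\big(-x^2/(2\sigma^2+2Gx/3)\big)$. Also, $M\le48GN\beta$ and $\beta e^{-\beta}\le e^{-\beta/2}$. Hence
$$\mathbb P[|X-\mu|\ge M/4]\le2e^{-\beta},\qquad Me^{-\beta}\le\frac{2^{-b}}{32(GN)^2}.\tag{5}$$

Let $\nu_n=q_n(1-q_n)$, and define
$$\varphi(\theta)=\mathbb E\,e^{-i\theta X}=\frac{Z(\lambda+i\theta)}{Z(\lambda)},\qquad\rho(\theta)=\Big(\sum_n\nu_n|e^{ia_n\theta}-1|^2\Big)^{1/2}.$$
Expanding each factor gives
$$|\varphi(\theta)|^2=\prod_n\big(1-\nu_n|e^{ia_n\theta}-1|^2\big)\le e^{-\rho(\theta)^2}.\tag{6}$$

Let $\Theta_m=\{2\pi k/m:0\le k<m\}$. Diakonikolas et al. (2016) showed that a sum of independent bounded integer variables has few significant frequencies on such a grid. We also need to locate them.

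**Lemma 3.** *In $\tilde O(G\beta)$ time, we can find a set $\Omega\subseteq\Theta_M$ of size $O(G\beta)$ such that $\rho^2\le5\beta$ on $\Omega$ and $|\varphi|\le e^{-\beta}$ on $\Theta_M\setminus\Omega$.*

*Proof.* The value $\rho(\theta-\theta')$ is a weighted Euclidean distance between the vectors $(e^{ia_n\theta})_n$ and $(e^{ia_n\theta'})_n$. Thus $\rho(\theta\pm\theta')\le\rho(\theta)+\rho(\theta')$. Moreover, $\rho(\theta)\le\sigma|\theta|$ always, and $\rho(\theta)\ge\frac2\pi\sigma|\theta|$ when $|\theta|\le\pi/G$.

Start from $\Omega_1=\{0\}$. For $m=2,4,\dots,M$, put $\eta=2\pi/m$ and consider the candidates in $\Omega_{m/2}\cup(\Omega_{m/2}+\eta)$. Estimate $\rho(\theta)-\sqrt{2\beta}-\sigma\eta$ to within 1, and keep $\theta$ in $\Omega_m$ if the estimate is at most 1. Return $\Omega=\Omega_M$.

*Correctness.* Suppose $\theta\in\Theta_M$ has $\rho(\theta)^2\le2\beta$. Rounding $\theta$ down to $\Theta_m$ gives a point with $\rho\le\sqrt{2\beta}+\sigma\eta$. By induction on $m$, these points are all kept, so $\theta\in\Omega$. By (6), $|\varphi|\le e^{-\beta}$ on the rest of the grid.

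Every kept point has $\rho\le\sqrt{2\beta}+2+\sigma\eta$. At the last level $\sigma\eta<1$, so $\rho^2\le5\beta$ on $\Omega$ because $\beta\ge15$.

*Size.* Cut the circle into $2G$ arcs of length $\pi/G$. If two points of $\Omega_m$ in one arc are at distance $\Delta$, then
$$\tfrac2\pi\sigma\Delta\le\rho(\Delta)\le4\sqrt\beta+2\sigma\eta.$$
So $\Delta\le\pi\eta+\Delta_0$, where $\Delta_0=\min\{\pi/G,\ 2\pi\sqrt\beta/\sigma\}$. The arc therefore holds at most $1+\pi+\Delta_0M/(2\pi)\le5+48\beta$ kept points.

*Time.* The function $\rho^2$ is the real part of a polynomial in $e^{i\theta}$ with degree at most $G$ and $\ell_1$-norm at most $N$. It suffices to evaluate it to within $\frac18$. By (F4), applied to batches of $G$ points, each of the $\log_2M$ levels costs $\tilde O(G\beta)$. ∎

### 5.3 Evaluation by Local Expansion

Evaluating $\varphi$ directly on $\Omega$ can take order $G^2\beta$ multiplications. The next lemma is the main step of this section. Its cost matches, up to logarithms, that of writing down $G\beta$ numbers of $\beta$ bits.

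**Lemma 4.** *All values $\varphi(\theta)$ with $\theta\in\Omega$ can be computed to within $e^{-\beta}$ in $\tilde O(G\beta^2)$ time.*

The proof is in App. A. We can cheaply expand $\log Z$ around points slightly to the right of the line $\operatorname{Re}s=\lambda$. However, zeros of $Z$ may stop these series from converging on the line, and the series of $Z$ itself may need order $N$ terms. We therefore factor out the exponential of the first $O(\log GN)$ terms of $\log Z$. The remaining factor is entire, and near $\Omega$ only $O(\beta)$ entries contribute appreciably to its size. So $\tilde O(\beta)$ of its Taylor coefficients suffice, and we never have to identify those entries.

To invert the transform, we use the weights
$$w(\theta)=\frac{e^{i\theta t}}M\sum_{k=0}^{M/2-1}e^{-(\lambda+i\theta)k}.$$

```
Algorithm 3: count_bits(t, b), for 0 <= t <= (A-1)/2
1  choose the tilt lambda                          (Lemma 2)
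2  choose M and find Omega                         (Lemma 3)
3  evaluate phi on Omega                           (Lemma 4)
4  r' <- real part of the sum of w * phi over Omega
5  return Z(lambda) * exp(lambda t) * r'
```

**Theorem 4.** *For a tail test and any integer $b\ge1$, a deterministic algorithm returns a floating-point number $\hat p$ with $|\hat p-p|\le2^{-b}p$ in $O(N)+\tilde O(Gb^2)$ word operations.*

*Proof.* First let $0\le t\le(A-1)/2$. Orthogonality of characters gives
$$\sum_{\theta\in\Theta_M}w(\theta)\varphi(\theta)=\mathbb E\sum_{k=0}^{M/2-1}e^{-\lambda k}\,\mathbb 1[X\equiv t-k\ (\mathrm{mod}\ M)].$$
The variable under the expectation lies in $[0,1]$, and it agrees with the one in (4) when $|X-t|<M/2$. Since $|\mu-t|<1$, (5) shows that the sum is within $2e^{-\beta}$ of $r$.

We have $|w|\le\frac12$, so each omitted or approximated frequency adds an error of at most $e^{-\beta}/2$. We allow a further $e^{-\beta}$ for rounding. By (5) and Lemma 2,
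$$|r'-r|\le Me^{-\beta}\le2^{-b-2}r.$$

The geometric sum in $w$ is a product of $\log_2(M/2)$ binomials, so line 4 costs $\tilde O(G\beta^2)$. Line 5 computes $Z(\lambda)e^{\lambda t}$ from its logarithm, to relative error $2^{-b-2}$, in $\tilde O(G\beta)$ time. So `count_bits` has relative error at most $2^{-b}$ and costs $\tilde O(G\beta^2)=\tilde O(Gb^2)$.

For $t<0$ we have $C(t)=0$. For $t\ge A/2$ we use $C(t)=2^N-C(A-t-1)$. The subtracted term is at most $C(t)$, so the relative error does not grow. Theorem 1 now gives $\hat p$, where we run with $b+2$ in place of $b$ to absorb the final roundings. ∎

Taking $b=N+2$ and rounding $2^N\hat p$ recovers the exact $p$-value in $\tilde O(GN^2)$ word operations, the bit cost of the convolution tree. So, after one scan and up to logarithms, $b$ bits of a test on $N$ entries cost what that tree costs on $b$ entries. An exponent of $b$ below 2 would improve the exact bit cost polynomially on all inputs.

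The same lemmas handle every $h$, with absolute error.

**Corollary 2.** *For every structured statistic and $1\le b\le N$, the $p$-value can be computed to within $2^{-b}$ in $O(N)+\tilde O(GN^{1/2}b^{3/2})$ word operations, using $\tilde O(G\sqrt{Nb})$ evaluations of $h$.*

*Proof.* Take $\lambda=0$. Then $\mu=A/2$, $\sigma\le G\sqrt N/2$ and $M=\tilde O(G\sqrt{Nb})$. Apply an inverse FFT (F2) to the values from Lemma 4, with zeros outside $\Omega$. In $\tilde O(M\beta)$ time, this gives each $\mathbb P[X\equiv k\ (\mathrm{mod}\ M)]$ to within $2e^{-\beta}$.

Sum these values over the integers $k\in[0,A]$ with $|k-\mu|<M/2$ and $h(s_*+k)\ge\bar\xi$. Such integers have distinct residues. By (5), the error is at most $(2M+2)e^{-\beta}\le2^{-b}$. ∎

## 6 Lower Bounds

**Arbitrary $h$.** Treat $h$ as a black box. Let $G$ be a power of two and $N\ge2\log_2G$. Use each of the weights $1,2,4,\dots,G/2$ once, and give all other entries weight $G$.

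Then $X$ takes $\Omega(GN)$ values. Changing $h$ at any one of them, other than the observed one, can change $p$. A deterministic exact algorithm must inspect them all, so Theorem 2 is within a factor $\log G$ of optimal.

Each value also has probability $O(1/(G\sqrt N))$. After $o(G\sqrt N)$ evaluations, almost all of the mass is still unclassified, and error $\frac14$ cannot be guaranteed. So, for fixed $b\ge2$, Corollary 2 is optimal among deterministic algorithms up to logarithms.

**Tail tests.** Assume the Strong Exponential Time Hypothesis. Abboud et al. (2019) prove that for each $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum, with $n$ numbers and target $T$, has no $O(T^{1-\varepsilon}2^{\delta n})$-time algorithm.

Given positive integers $x_1,\dots,x_n\le T$, take $g(u,v)=u-v$ and entries with differences $x_1,\dots,x_n,-t$. The one-tailed $p$-value satisfies
$$2^{n+1}p=1+\#\Big\{I:\sum_{j\in I}x_j\le t\Big\}.$$
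Its values at $t=T$ and $t=T-1$, to $n+3$ bits, decide the instance. Since $G\le2T$, the bound in Theorem 4 cannot be replaced by $G^{1-\varepsilon}(Nb)^{O(1)}$.

## 7 Conclusion

The exact $p$-value of any structured paired-permutation test takes $O(GN\log G)$ operations. For tail tests it takes $O(N+G^7\log^4G)$ operations, and its leading $b$ bits take $O(N)+\tilde O(Gb^2)$ word operations.

The exact gain over $O(GN\log GN)$ is polynomial only for tail tests with $N^{\varepsilon}\le G\le N^{1/5-\varepsilon}$. We leave open whether it extends to larger $G$. Our results are asymptotic: we have not implemented the algorithms, and the constants in App. A are large.

## Ethical Concerns

This work is theoretical and uses no data.

## References

- A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay. 2019. SETH-based lower bounds for Subset Sum and Bicriteria Path. *SODA*.
- A. Bostan, P. Gaudry and É. Schost. 2007. Linear recurrences with polynomial coefficients and application to integer factorization and Cartier–Manin operator. *SIAM Journal on Computing*, 36(6).
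- R. P. Brent. 1976. Fast multiple-precision evaluation of elementary functions. *Journal of the ACM*, 23(2).
- R. P. Brent and H. T. Kung. 1978. Fast algorithms for manipulating formal power series. *Journal of the ACM*, 25(4).
- L. Chen, B. Ma, Y. Mao and G. Zhang. 2026. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067.
- D. V. Chudnovsky and G. V. Chudnovsky. 1988. Approximations and complex multiplication according to Ramanujan. In *Ramanujan Revisited*.
- J. Dhaene and M. Vandebroek. 1995. Recursions for the individual model. *Insurance: Mathematics and Economics*, 16.
- I. Diakonikolas, D. M. Kane and A. Stewart. 2016. Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*. arXiv:1505.00662.
- J. von zur Gathen and J. Gerhard. 2013. *Modern Computer Algebra*, 3rd edition. Cambridge University Press.
- C. Jin, J. Park and B. Saha. 2026. A nearly linear-time FPRAS for counting knapsack. arXiv:2612.19605.
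- C. Jin and H. Wu. 2019. A simple near-linear pseudopolynomial time randomized algorithm for Subset Sum. *SOSA*.
- N. Kakimura and Y. Terai. 2025. Computing power indices in weighted majority games with formal power series. arXiv:2511.14995.
- U. Keich. 2005. sFFT: A faster accurate computation of the p-value of the entropy score. *Journal of Computational Biology*, 12(4).
- G. Moroz. 2021. New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems. *FOCS*. arXiv:2106.02505.
- M. Pagano and D. Tritchler. 1983. On obtaining permutation distributions in polynomial time. *Journal of the American Statistical Association*, 78.
- R. Zmigrod, T. Vieira and R. Cotterell. 2022. Exact paired-permutation testing for structured test statistics. *NAACL*, pages 4894–4902.

## A Proof of Lemma 4

We use four known bit-complexity bounds. In them, $f$ and $f_1$ are polynomials of degree at most $n$ with $\|f\|_1\le2^\tau$ and $\|f_1\|_1\le2^{\tau_1}$, where $\tau,\tau_1\ge1$.

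- **(F1)** Arithmetic and elementary functions at $m$-bit precision cost $\tilde O(m)$ (Brent, 1976).
- **(F2)** Evaluating $f$ at the $n$-th roots of unity to within $2^{-m}$ costs $\tilde O(n(m+\tau))$ (due to Schönhage; see Moroz, 2021, Proposition 2).
- **(F3)** Computing $f(f_1(z))\bmod z^n$ to $\ell_1$-error $2^{-m}$ costs $\tilde O(n(m+\tau+n\tau_1))$ (due to Ritzmann; see Moroz, 2021, Proposition 3).
- **(F4)** Evaluating $f$ at any $n$ points of the unit disk to within $2^{-m}$ costs $\tilde O(n(m+\tau))$ (Moroz, 2021, Theorem 2).

Two ingredients below have precedents. Diakonikolas et al. (2016) analyze local expansions of $\log\varphi$ by treating nearby zeros separately. Moroz (2021) computes many local expansions at once by FFT.

**Setup.** Let
$$d=\frac1{32G},\qquad L=\lceil\log_2(192GN)\rceil\ge9,\qquad K=300L^2\beta,\qquad\delta=2^{-4K}.$$
Let $J$ be the power of two in $[10L/d,\,20L/d)$. For $0\le j<J$, put $\theta_j=2\pi j/J$ and $s_j=\lambda+d+i\theta_j$.

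For a fixed $j$, define the entire functions $P_n(z)=1+e^{-a_n(s_j-dz)}$. They have positive real part on $|z|<1$. Their principal logarithms $f_n$ are therefore analytic there, with $|\operatorname{Im}f_n|<\pi/2$. For $k\ge1$ and $0<x<1$,
$$x^k\,[z^k]f_n=\frac i\pi\int_0^{2\pi}\operatorname{Im}f_n(xe^{i\psi})\,e^{-ik\psi}\,\mathrm d\psi.$$
Letting $x\to1$ gives
$$\big|[z^k]f_n\big|\le\pi\qquad(k\ge1).\tag{7}$$

Write $\sum_nf_n(z)=\sum_k\gamma_{j,k}z^k$, and set
$$\kappa_j(z)=\sum_{k\le L}\gamma_{j,k}z^k,\qquad H_j(z)=Z(s_j-dz)\,e^{-\kappa_j(z)}.$$
The function $H_j$ is entire, and its Taylor series is the formal series $\exp\big(\sum_{k>L}\gamma_{j,k}z^k\big)$.

Assign each $\theta\in\Omega$ to the nearest $\theta_j$, shifting $\theta$ by $2\pi$ if needed, and put $\zeta=1-i(\theta-\theta_j)/d$. Then $s_j-d\zeta=\lambda+i\theta$ and $|\zeta|\le1+1/(3L)$. Hence
$$\varphi(\theta)=\frac{e^{\kappa_j(\zeta)}}{Z(\lambda)}\cdot H_j(\zeta).\tag{8}$$

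**Step 1: Bounding both factors.** For such $\theta$, $j$ and $\zeta$, we claim that
$$\max_{|z|\le1+1/L}|H_j(z)|\le e^{71L\beta},\qquad\frac{|e^{\kappa_j(\zeta)}|}{Z(\lambda)}\le e^{71L\beta}.\tag{9}$$

Let $\bar f_n$ be the Taylor polynomial of $f_n$ of degree $L$. Then $H_j=\prod_nP_ne^{-\bar f_n}$ and $\kappa_j=\sum_n\bar f_n$. Let $x_n=e^{-a_n(\lambda+i\theta)}$, so that $P_n(z)=1+x_ne^{a_nd(z-\zeta)}$. Call entry $n$ *regular* if $|1+x_n|\ge\frac12$, and *exceptional* otherwise.

*Regular entries.* For $|z|\le4$, we have $|e^{a_nd(z-\zeta)}-1|\le e^{3/16}-1<\frac14$. Hence $P_n(z)=(1+x_n)(1+\epsilon(z))$ with $|\epsilon(z)|\le\frac12$. Up to an additive constant, $f_n$ equals $\log(1+\epsilon)$, which is analytic and bounded by 1 on $|z|\le4$.

So $f_n$ extends to that disk, and Cauchy's estimate gives $|[z^k]f_n|\le4^{-k}$ for $k\ge1$. On $|z|\le2$, it follows that $|f_n-\bar f_n|\le2^{-L}\le1/N$. Thus
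$$|P_ne^{-\bar f_n}|\le e^{1/N},\qquad|e^{\bar f_n(\zeta)}|\le(1+e^{-\lambda a_n})\,e^{1/N}.$$

*Exceptional entries.* The $n$-th factor in (6) equals $|1+x_n|^2/(1+e^{-\lambda a_n})^2<\frac14$. So the entry contributes more than $\frac34$ to $\rho(\theta)^2\le5\beta$, and there are fewer than $7\beta$ such entries.

On $|z|\le1+1/L$, we have $|P_n|\le3$, and (7) gives $|\bar f_n(z)-f_n(0)|\le\pi eL$. Also,
$$\frac1{64G}\le1-e^{-d}\le|e^{f_n(0)}|\le2.$$
Thus
$$|P_ne^{-\bar f_n}|\le192G\,e^{\pi eL}\le e^{10L},\qquad|e^{\bar f_n(\zeta)}|\le2e^{\pi eL}\le e^{10L}.$$

Multiplying over all entries bounds both quantities in (9) by $e^{1+70L\beta}$, which proves the claim.

**Step 2: Truncation.** By (9) and Cauchy's estimate,
$$\big|[z^k]H_j\big|\le e^{71L\beta}(1+1/L)^{-k}.\tag{10}$$
We also have $|\zeta|/(1+1/L)\le1-1/(2L)$. Replacing $H_j$ by $H_j\bmod z^K$ therefore changes (8) by at most
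$$e^{142L\beta}\cdot2L\,e^{-K/(2L)}=2L\,e^{-8L\beta}\le e^{-\beta}/2.$$

**Step 3: Computing the coefficients.** We compute $\gamma_{j,k}$ to within $\delta$ for all $j<J$ and $k<K$. Expanding the logarithms gives
$$\gamma_{j,k}=\frac{d^k}{k!}\sum_{m\ge1}y_m\,m^k\,e^{-im\theta_j},\qquad y_m=e^{-m(\lambda+d)}\sum_{a\mid m}(-1)^{m/a+1}\frac{a\,c_a}m.$$

We have $|y_m|\le Ne^{-md}$ and $(md)^k/k!\le2^ke^{md/2}$. So the terms beyond $m_0=10K/d$ total at most $64GN\cdot2^Ke^{-5K}\le\delta/4$.

A sieve over the multiples of each $a$, followed by (F1), gives $y_1,\dots,y_{m_0}$ to $O(K\log m_0)$ fractional bits in $\tilde O(GK^2)$ time. With a suitable constant in the number of bits, this rounding changes each $\gamma_{j,k}$ by at most $\delta/4$.

The phase $e^{-im\theta_j}$ depends only on $m\bmod J$, and each residue class contains at most $K$ indices $m\le m_0$. Within one class, the sums $\sum_my_mm^k$ for $k<K$ are the first $K$ Taylor coefficients of
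$$\sum_m\frac{y_m}{1-mz}.$$
We scale the rounded $y_m$ to integers, add these fractions in a balanced tree, and divide as power series. The denominator has constant term 1, so the computation is exact over the integers. All polynomials have length $O(K)$ and coefficients of $\tilde O(K)$ bits, so one class costs $\tilde O(K^2)$.

For each $k$, we multiply by $d^k/k!$ and apply one transform (F2) of length $J$ across the classes, with total error at most $\delta/2$. The whole step costs $\tilde O(JK^2)$.

**Step 4: Exponentiation and evaluation.** For each $j$ that was assigned a frequency, we compose the degree-$K$ Taylor polynomial of $\exp$ with our approximation to $\sum_{L<k<K}\gamma_{j,k}z^k$, modulo $z^K$. By (7), the inner polynomial has $\ell_1$-norm at most $4NK$. So (F3) achieves $\ell_1$-error $\delta$ in $\tilde O(K^2)$ time. Call the result $\hat H_j$.

The errors in the $\gamma_{j,k}$ multiply $H_j$ by the exponential of a polynomial of $\ell_1$-norm at most $K\delta$. By (10) and submultiplicativity of the norm,
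$$\|\hat H_j-(H_j\bmod z^K)\|_1\le\big(2K^2e^{71L\beta}+1\big)\,\delta.$$

We evaluate $\hat H_j$ at its points $\zeta$ to within $\delta$ by applying (F4) to $\hat H_j(2z)$ at the points $\zeta/2$, in batches of $K$. Over all $j$, this costs $\tilde O(JK^2+|\Omega|K)$.

For the first factor of (8), we compute $\ln Z(\lambda)$ once, in $\tilde O(GK)$ time. Horner's rule then gives $\kappa_j(\zeta)-\ln Z(\lambda)$ to within $2^{L+2}\delta$, and (F1) exponentiates the result to within $\delta$. This costs $\tilde O(K)$ per point.

Each of $e^{71L\beta}$, $2K^2+1$ and $2^{L+3}$ is at most $2^{K/20}$, and $|\zeta|^K\le2^K$. So both factors of the truncated form of (8) are computed to within $2^{2K}\delta=2^{-2K}$. Both have modulus at most $2e^{71L\beta}$, so their product is computed to within $2^{-K}\le e^{-\beta}/2$.

Together with Step 2, the error is at most $e^{-\beta}$. Since $J=\tilde O(G)$, $K=\tilde O(\beta)$ and $|\Omega|=O(G\beta)$, the total time is $\tilde O(G\beta^2)$. ∎
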